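\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}

\newtheorem{tem}{Theorem}
\newtheorem{lem}[tem]{Lemma}
\newtheorem{cor}[tem]{Corollary}

\begin{document}

\title[Projectively Unique 4-Polytopes]{Infinitely Many Projectively Unique 4-Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article constructs infinitely many combinatorial types of projectively unique $d$-polytopes for every $d\geq 4$, which disproves the conjecture that Shephard's list of eleven such 4-polytopes is complete. More generally, every nonempty real set defined by finitely many integer polynomial equations and strict inequalities is shown to be rationally isomorphic to the projective moduli space of a 4-polytope.
\end{abstract}
\maketitle

\section{Introduction}

Once some combinatorial data is known to come from a polytope, we may ask how much of the polytope it determines. At best it determines the polytope up to a projective transformation, and then the polytope is called projectively unique. In low dimensions this is rare. By a formula of Legendre and Steinitz, the realizations of a 3-polytope with $e$ edges form a space of dimension $e+6$, so a projectively unique 3-polytope has at most 9 edges \cite{grun}. Perles and Shephard asked whether there are only finitely many projectively unique polytopes in each dimension \cite{ps}. In dimension 4, Shephard found eleven. His list appears in \cite{mcmullen} and has been conjectured to be complete; see \cite{az,toric}.

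The main result of this article, Theorem \ref{tem:unique} in Section \ref{sec:unique}, gives infinitely many projectively unique polytopes in each dimension $d\geq 4$. The question of Perles and Shephard therefore has a positive answer exactly when $d\leq 3$. The construction is explicit and elementary. We take a product of two unbounded polygons, whose finite vertices form a grid, and cut off many small pieces with hyperplanes through grid vertices. Four vertices at infinity force every realization to come from a product again, and each cut imposes an equation on the factors. There is room for enough cuts to leave the factors no freedom.

The closest earlier result is due to Adiprasito and Ziegler, who gave infinitely many projectively unique polytopes in dimension 69 \cite{az}. To our knowledge this was the lowest dimension in which an infinite family was known. They obtained it from an infinite family of 4-polytopes with realization spaces of dimension at most 96. The realization spaces in Theorem \ref{tem:unique} have dimension at most 24 when $d=4$, which is the dimension of the projective group. Our construction does not use theirs.

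Dobbins showed that the realizations of a $d$-polytope modulo projective transformations are parameterized by the rank $d+1$ matrices with a prescribed sign pattern, modulo positive scaling of rows and columns \cite{dobbins}. This point of view is developed further in \cite{slack}. In these terms, a polytope is projectively unique when its matrix completion problem has just one solution. Theorem \ref{tem:universal} in Section \ref{sec:moduli} determines all the solution sets that can occur. Up to rational isomorphism they are the nonempty sets defined by integer polynomial equations and strict inequalities, and each of these occurs already in dimension 4.

This is a sharp form of Richter-Gebert's universality theorem for 4-polytopes \cite{RG}, which followed Mn\"ev's theorem in unbounded dimension \cite{mnev}. Those theorems prescribe a realization space up to stable equivalence. Since stable equivalence allows free parameters to be added, they do not yield projectively unique polytopes, or compact moduli spaces. Theorem \ref{tem:universal} adds no parameters. For example, it gives a projectively unique 4-polytope that requires any given real algebraic number in its coordinates. Adiprasito and Padrol proved a universality theorem for projectively unique polytopes, in which the dimension is unbounded \cite{ap}.

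Some familiar ideas enter the proofs. The cuts are found by lifting to a parabola, as for Delaunay subdivisions. Arithmetic by incidences goes back to von Staudt. Keeping all variables in a tiny range, and obtaining products from an inversion, are devices from \cite{aam,am}.

Section \ref{sec:def1} sets up notation, with defined terms in bold, and Section \ref{sec:unique} constructs the projectively unique polytopes. Section \ref{sec:def2} adds the definitions used in Section \ref{sec:moduli}, where some vertices are allowed to move and arbitrary moduli spaces are obtained. Section \ref{sec:rem} comments on dimension counts and on the size of the examples.

\section{Definitions}\label{sec:def1}

We identify a $d$-polytope with its cone of homogeneous coordinates in $\mb{R}^{d+1}$. A {\bf realization} of a polytope $P$ is a polytope together with an isomorphism of its face lattice with that of $P$. Two realizations are projectively equivalent when a linear isomorphism takes one cone to the other and respects this labeling. A {\bf facet-ray matrix} has a row for each facet and a column for each vertex, and records the value of a linear function defining the facet on a vector generating the vertex. We take its entries to be nonnegative, which is the opposite of the sign used in \cite{dobbins}.

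We use the following result from \cite{dobbins}. The facet-ray matrices of the realizations of a $d$-polytope $P$ are exactly the nonnegative matrices of rank $d+1$ whose zeros are at the incident pairs of $P$, and two realizations are projectively equivalent if and only if their matrices differ by positive scaling of rows and columns. Fix a maximal spanning forest in the bipartite graph of non-incident pairs. Each scaling class contains exactly one matrix whose entries on this forest are 1. The set $\mc{M}(P)$ of these matrices is the {\bf projective moduli space} of $P$, and $P$ is {\bf projectively unique} when $\mc{M}(P)$ is a point. A facet-ray matrix of the pyramid over $P$ is one of $P$ with a $1\times 1$ diagonal block added, so taking a pyramid does not change $\mc{M}(P)$.

A polyhedron in $\mb{R}^4$ whose recession cone is pointed and 4-dimensional will be regarded as a 4-polytope by closing its cone of homogeneous coordinates. This adds a {\bf facet at infinity}, whose vertices are the extreme recession directions. The sign of an affine function at such a vertex means the sign of its linear part.

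An {\bf open polygon} is a convex polygon in $\mb{R}^2$ with at least three vertices and with two unbounded edges that are not parallel. Let $K$ and $L$ be open polygons with vertices $x_t$ and $y_s$, and with unbounded edges in the directions $\rho_\pm$ and $\sigma_\pm$ respectively. The finite vertices $(x_t,y_s)$ of $K\times L$ are its {\bf grid vertices}, and we say this vertex is in column $t$ and row $s$. The facet at infinity is a tetrahedron, and its vertices $(\rho_\pm,0)$ and $(0,\sigma_\pm)$ are the {\bf poles}. Every other facet is the product of an edge of one polygon with the other polygon.

A {\bf cap} is an affine function $f(x,y)=\varphi(x)+\psi(y)$ that is negative at some grid vertex, nonnegative at all poles, and zero at no more than one pole. A finite family of caps is {\bf separated} when, for any two members $f$ and $g$, no vertex of $K\times L$ has both $f\leq 0$ and $g\leq 0$, and no edge joins a vertex with $f<0$ to a vertex with $g<0$. The {\bf cut product} of a separated family is the part of $K\times L$ where all the caps are nonnegative. Its {\bf sign pattern} is the table of signs of the caps at the vertices of $K\times L$.

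Finally, let $p(t)=(t,t^2)$ and $T(t)=t(t+1)/2$. For each polynomial of degree at most 2 there is a unique affine function on $\mb{R}^2$ whose value at $p(t)$ is that polynomial, and we write the polynomial for the function. We use the variable $t$ in the plane of $K$ and $s$ in the plane of $L$.

\section{Projective Uniqueness and Cut Products}\label{sec:unique}

This section proves the following theorem.

\begin{tem}\label{tem:unique}
For every even $n\geq 300$ there is a projectively unique 4-polytope with $6n+14$ facets. Consequently, for every $d\geq 4$ there are infinitely many combinatorial types of projectively unique $d$-polytopes.
\end{tem}

We begin with two facts about cut products. The first describes their faces.

\begin{lem}\label{lem:type}
The facets of a cut product $P$ correspond to the facets of $K\times L$ and the caps. Each set $(\{x_t\}\times L)\cap P$ and $(K\times\{y_s\})\cap P$ is a 2-face, and every vertex of $K\times L$ at which no cap is negative is a vertex of $P$. The combinatorial type of $P$ depends only on the sign pattern.
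\end{lem}

\begin{proof}
We first show that no point of $K\times L$, viewed as a bounded polytope, has $f\leq 0$ and $g\leq 0$ for two different caps. Otherwise the polytope of such points has a vertex, which lies in a 2-face $F$ of $K\times L$. In the plane of $F$, the solution set of the two inequalities is nonempty, convex, and unbounded, so it meets an edge of $F$. That edge has an endpoint $v$ with $f(v)\leq 0$ and an endpoint $v'$ with $g(v')\leq 0$. By separation $g(v)>0$ and $f(v')>0$, and one of $f(v)$, $g(v')$ is zero, say $f(v)$. Then $v$ is the only point of the edge with $f\leq 0$, which contradicts $g(v)>0$.

Each cap takes both signs on $K\times L$, and its zero set there is untouched by the other caps, so it defines a facet. The facet at infinity is not cut. Every cap tends to $+\infty$ in the direction $(0,\sigma_-+\sigma_+)$, so the product of any face of $K$ with $L$ keeps its dimension, and likewise with $K$ and $L$ exchanged.

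A vertex of $P$ is a zero of at most one cap. So the vertices of $P$ are the vertices of $K\times L$ where no cap is negative, together with one point for each pair of a cap and an edge at whose ends the cap has opposite nonzero signs. The facets containing each of these are determined by the sign pattern.
\end{proof}

The second fact is that the product structure survives in every realization. This is the reason for using unbounded polygons.

\begin{lem}\label{lem:product}
Every realization of a cut product is projectively equivalent to one of the following form. There are points $x'_t$ and $y'_s$ in $\mb{R}^2$, with no three $x'_t$ and no three $y'_s$ collinear, such that:
\begin{enumerate}[label=(\alph*)]
\item The poles are at infinity, in directions $(\rho'_\pm,0)$ and $(0,\sigma'_\pm)$, and each remaining grid vertex is at $(x'_t,y'_s)$.
\item The facet belonging to an edge of $K$ spans $\ell\times\mb{R}^2$. Here $\ell$ is the line through the two corresponding points $x'_t$ or, for an unbounded edge, the line through the corresponding point in the direction $\rho'_\pm$. The same holds for $L$.
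\item The facet belonging to a cap has an equation $\varphi'(x)+\psi'(y)=0$ with $\varphi'$ and $\psi'$ affine and both nonconstant.
\end{enumerate}
\end{lem}

\begin{proof}
The poles are the vertices of a tetrahedral facet. Choose coordinates so that this facet is at infinity and the two pairs of poles span $\mb{R}^2\times 0$ and $0\times\mb{R}^2$. A facet belonging to an edge of $K$ contains both poles $(0,\sigma'_\pm)$, so its inequality involves only $x$. These inequalities define a convex polygon $K'$.

By Lemma \ref{lem:type}, the facets belonging to the two edges at $x_t$ meet in a 2-face that is not at infinity. So their lines, which are distinct, meet in a vertex $x'_t$ of $K'$. A 2-face lies in only two facets, so these vertices are distinct, and therefore no three are collinear. Define $y'_s$ in the same way. Now (a) and (b) follow from the incidences of the grid vertices and poles. For (c), the facet of a cap misses at least one pole of each pair.
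\end{proof}

We now choose the polygons. Fix an even $n\geq 300$, and let
\[ J=\{0,1,\dots,n\}, \qquad I=J\cup\{\tfrac12,\tfrac32,\tfrac52,\tfrac72\}. \]
Let $K$ have the vertices $x_t=p(t)$ for $t\in I$, and let $L$ have the vertices $y_s=p(s)$ for $s\in J$. In both polygons the unbounded edges have directions $p(-1)-p(0)$ and $p(n+1)-p(n)$. We use two shapes of cap, shown in Figure \ref{fig:caps}.

\begin{figure}[h]
\[
\begin{array}{ccccc}
+&0&-&0&+\\
0&-&-&-&0\\
+&0&-&0&+
\end{array}
\qquad\qquad
\begin{array}{cccccccc}
+&+&+&0&0&+&+&+\\
+&0&-&-&-&-&0&+\\
+&-&-&-&-&-&-&+\\
0&-&-&-&-&-&-&0\\
0&-&-&-&-&-&-&0\\
+&-&-&-&-&-&-&+\\
+&0&-&-&-&-&0&+\\
+&+&+&0&0&+&+&+
\end{array}
\]
\caption{Signs of a chord cap and of a round cap on equally spaced columns and rows. All other signs are positive.}\label{fig:caps}
\end{figure}

Let $a<c<d<b$ be columns with $a+b=c+d$ and $d-c\leq (b-a)/2$, and let $0<j<n$ be a row. The {\bf chord cap} on $(a,c,d,b)$ centered in row $j$ is
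\begin{equation}\label{eq:chord}
f=\varphi-\varphi(x_c)(s-j)^2, \qquad \varphi=(t-a)(t-b).
\end{equation}
In row $j$ it equals $(t-a)(t-b)$, and in rows $j\pm1$ it equals $(t-c)(t-d)$. With $R=(b-a)/2$ we have $\varphi\geq -R^2$ on the parabola and $-\varphi(x_c)\geq \frac34R^2$, so $f$ is positive in all other rows. It is also positive at the poles.

In a realization as in Lemma \ref{lem:product}, the incidences of this cap give $\varphi'(x'_a)=\varphi'(x'_b)$ and $\varphi'(x'_c)=\varphi'(x'_d)$. Since $\varphi'$ is nonconstant,
\begin{equation}\label{eq:parallel}
x'_b-x'_a \quad\text{is parallel to}\quad x'_d-x'_c .
\end{equation}
The hyperplane of the cap is determined by the points $x'_a,x'_b,x'_c$ and $y'_{j-1},y'_j,y'_{j+1}$. Indeed, the first two fix $\varphi'$ up to scale and an additive constant, and then $\psi'$ is known at three non-collinear points. Chord caps on four rows, centered in a column, are defined by exchanging the factors.

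A {\bf round cap} has the form $T(i)+T(k)-6$, where $i$ and $k$ are affine reindexings of the columns and rows. The values of $T$ at $-4,\dots,3$ are $6,3,1,0,0,1,3,6$, so its zeros include
\begin{equation}\label{eq:zeros}
(i,k)=(-1,3),\ (0,3),\ (2,2),\ (3,0),\ (3,-1).
\end{equation}
The last four of these determine its hyperplane, by the same argument as above with the factors exchanged.

The {\bf frame} consists of the following caps.
\begin{enumerate}[label=(F\arabic*)]
\item In the sequence of columns $0,1,\dots,n$, a chord cap on every four consecutive terms, and a chord cap on every five consecutive terms with the middle one left out. We take the same caps for the sequence of rows $0,1,\dots,n$.
\item The same caps for the sequence of columns $0,\frac12,1,\dots,\frac72$.
\item Two round caps, one with $i=t-4$ and one with $i=2t-4$. Each has $k=s-j$ for some row $j$.
\item The round caps with $k=s-n/2$ and $i=t$ or $i=n-t$, and the two caps obtained from these by exchanging the factors.
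\end{enumerate}
Since $T(-1)=T(0)$, each cap in (F4) vanishes at one pole, and each pole occurs once. All other values of these caps at poles are positive.

We still have to position the caps in (F1)--(F3). The {\bf box} of a cap is the smallest rectangle containing the pairs $(t,s)$ of grid vertices where it is nonpositive. Adjacent grid vertices differ by at most 1 in one index, so the frame is separated if the boxes are pairwise at distance at least 2 in the maximum norm.

For a cap in (F1) with largest index $b$, let $q=12+8(b\bmod 6)$, increased by 4 if the cap spans five terms. Center a cap on columns in row $n-q$ if $b\leq n/2$, and in row $q$ otherwise. Center a cap on rows in column $q$ if $b\leq n/2$, and in column $n-q$ otherwise. The boxes then lie in the four strips
\begin{gather*}
[0,\tfrac n2]\times[n-57,n-11], \qquad [\tfrac n2-4,n]\times[11,57],\\
[11,57]\times[0,\tfrac n2], \qquad [n-57,n-11]\times[\tfrac n2-4,n].
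\end{gather*}
Two caps in one strip have values of $q$ differing by at least 4 or values of $b$ differing by at least 6, so their boxes are at distance at least 2. The strips are far from each other. They are also at distance at least 2 from the boxes of (F4), which lie at the middle of each side of the grid and within 3 of that side.

Stack the nine caps of (F2) and the two of (F3) in the {\bf free region}
\[ [0,\tfrac n2]\times[\tfrac n2+6,n-60], \]
with an unused row between consecutive boxes. This takes 53 rows, and at least 85 are available. The frame is now separated.

We state the next lemma in a form that will also serve in Section \ref{sec:moduli}.

\begin{lem}\label{lem:frame}
Let $P$ be a cut product whose caps include the frame, where $K$ may have further vertices between $x_0$ and $x_n$. Then in Lemma \ref{lem:product} we may take $x'_t=p(t)$ for $t\in I$ and $y'_s=p(s)$ for $s\in J$. The facets belonging to the frame and to the four unbounded edges then span the same hyperplanes as in $P$.
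\end{lem}

\begin{proof}
Let $z_0,z_1,\dots$ be the points of the realization belonging to one of the three sequences in (F1) and (F2), and let $e_i=z_{i+1}-z_i$. Consecutive vectors $e_i$ are linearly independent. By \eqref{eq:parallel}, the caps on four terms give numbers $\gamma_i$ with
\[ e_{i-1}+e_{i+1}=\gamma_ie_i . \]
The caps on five terms say that
\[ e_{i-1}+e_i+e_{i+1}+e_{i+2}=\gamma_ie_i+\gamma_{i+1}e_{i+1} \]
is parallel to $e_i+e_{i+1}$, so $\gamma_i=\gamma_{i+1}$. Each sequence thus has a single constant. This constant is not $-1$, since $z_3\neq z_0$.

Let $\gamma$ be the constant of the columns $0,\frac12,\dots,\frac72$, and let $\delta$ be that of the rows. In the first of these sequences we have $e_{i-2}+e_{i+2}=(\gamma^2-2)e_i$. Adding this for $i=2$ and $i=3$ shows that the constant of the columns $0,1,\dots,n$ is $\gamma^2-2$.

Consider a cap in (F3), and let $\kappa$ be the constant of the columns with $i=-4,\dots,3$. Write $\varphi_i$ and $\psi_k$ for the values of $\varphi'$ and $\psi'$. By \eqref{eq:zeros} we have $\varphi_{-1}=\varphi_0$ and $\psi_{-1}=\psi_0$, so $\alpha=\varphi_1-\varphi_0$ and $\beta=\psi_1-\psi_0$ are nonzero. The recurrence gives
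\[ \varphi_2-\varphi_0=(\kappa+1)\alpha, \qquad \varphi_3-\varphi_2=(\kappa^2-1)\alpha, \]
and the same for $\psi$ with $\delta$ and $\beta$. The zeros $(0,3)$, $(2,2)$, $(3,0)$ now give
\[ (\kappa+1)\alpha=(\delta^2-1)\beta, \qquad (\delta+1)\beta=(\kappa^2-1)\alpha . \]
Multiplying these and cancelling, we get $(\kappa-1)(\delta-1)=1$.

This holds for both $\kappa=\gamma$ and $\kappa=\gamma^2-2$. Hence $\gamma=\gamma^2-2$, and since $\gamma\neq-1$, we have $\gamma=2$ and $\delta=2$. All three sequences therefore have constant second differences, so each is given by a polynomial of degree at most 2. The polynomials of the two sequences of columns agree at $0,1,2$, so they are equal. As the points are not collinear, an affine change of coordinates in each factor gives $x'_t=p(t)$ and $y'_s=p(s)$.

The hyperplane of every cap in the frame is determined by these points. The cap in (F4) through the pole $(\rho'_\pm,0)$ then determines the line spanned by $\rho'_\pm$, as the kernel of the linear part of $\varphi'$, and similarly for $\sigma'_\pm$. By Lemma \ref{lem:product}(b), this determines the hyperplanes belonging to the unbounded edges.
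\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:unique}]
Let $P_n$ be the cut product of $K\times L$ with the frame. By Lemmas \ref{lem:product} and \ref{lem:frame}, every realization is projectively equivalent to one with the same facet hyperplanes as $P_n$. Each vertex is the intersection of the hyperplanes of its facets, so the finite vertices agree. Each facet misses some finite vertex, so the facet inequalities agree as well. Thus $P_n$ is projectively unique.

The polygons have $n+6$ and $n+2$ edges, there is one facet at infinity, and the frame has $(4n-10)+9+2+4$ caps. This makes $6n+14$ facets. For $d>4$, take repeated pyramids.
\end{proof}

\section{Definitions}\label{sec:def2}

A {\bf primary set} is a subset of some $\mb{R}^k$ defined by finitely many equations $F=0$ and strict inequalities $G>0$, where $F$ and $G$ are polynomials with integer coefficients. Two sets are {\bf rationally isomorphic} when there are mutually inverse maps between them whose coordinates are quotients of integer polynomials, with denominators that do not vanish on the respective sets. Such sets are homeomorphic. Inverse stereographic projection shows that every primary set is rationally isomorphic to a primary subset of a unit sphere.

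A {\bf basic system} is a finite list of conditions on real variables, each of one of the forms
\[ X=0,\qquad X>0,\qquad 3X+7Y=10Z,\qquad 9X-7Y=4XY . \]
These are the conditions that chord caps will express directly.

We now call the columns in $I$ {\bf fixed}. We add to them some {\bf loose} columns $t\in\mb{Z}+\frac12$ in an interval $[B,B']$, where $B\geq100$ is an integer, $B'=2B$, and $n\geq 8B$. The vertex of $K$ in a loose column is allowed to leave the parabola, and we write it as
\[ x_t=p(t)+(u_t,\;2tu_t+w_t). \]
We call $(u_t,w_t)$ its {\bf displacement}, and give fixed columns displacement zero. The affine map that takes each $p(t)$ to $p(t+h)$ preserves displacements. The value at $x_t$ of the affine function $(t-h)^2$ is
\begin{equation}\label{eq:value}
(t-h)^2+2u_t(t-h)+w_t .
\end{equation}

A chord cap on columns that may be loose is again $\varphi-\varphi(x_c)(s-j)^2$, as in \eqref{eq:chord}. Now $\varphi$ is the affine function that vanishes at $x_a$ and $x_b$ and has coefficient 1 on the second coordinate. The {\bf defect} of the cap is $\varphi(x_d)-\varphi(x_c)$, which is its value in column $d$ and rows $j\pm1$.

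We use two new kinds of chord cap. The {\bf link} of columns $c<d$ in $[B,2B]$ is the chord cap on $(a,c,d,b)$, where $a\in\{0,\frac12\}$ is chosen to make $b=c+d-a$ an integer. The columns $a$ and $b$ are fixed, and $d-c\leq(b-a)/2$ because $d\leq 2c$. By \eqref{eq:value}, the defect of a link is
\begin{equation}\label{eq:link}
w_d-w_c+(d-c)(u_c+u_d).
\end{equation}
When $t$ and $t+1$ are loose, the {\bf bend} at $t$ is the chord cap on $(t,\,t+1,\,t+\frac52,\,t+\frac72)$.

\section{The Projective Moduli Space}\label{sec:moduli}

We can now say which moduli spaces occur.

\begin{tem}\label{tem:universal}
For every nonempty primary set $S$ and every $d\geq4$, there is a $d$-polytope $P$ such that $\mc{M}(P)$ is rationally isomorphic to $S$. Conversely, the projective moduli space of every polytope is a nonempty primary set.
\end{tem}

\begin{cor}\label{cor:algebraic}
For every real algebraic number $\alpha$, there is a projectively unique 4-polytope such that the vertex coordinates of each of its realizations generate a field containing $\alpha$.
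\end{cor}

\begin{proof}
The minimal polynomial of $\alpha$ and a rational isolating interval show that $\{\alpha\}$ is a primary set. By Theorem \ref{tem:universal}, there is a 4-polytope $P$ with only one matrix in $\mc{M}(P)$, and $\alpha$ lies in the field generated by its entries. These entries are computed from the vertex coordinates of any realization by field operations.
\end{proof}

The proof of Theorem \ref{tem:universal} uses two lemmas. The first replaces $S$ by a very small set, and the second shows that small displacements do not change the sign pattern.

\begin{lem}\label{lem:basic}
For every primary set $S$ and every $\varepsilon>0$, there is a basic system whose solution set is rationally isomorphic to $S$ and has all coordinates in $[-\varepsilon,\varepsilon]$.
\end{lem}

\begin{proof}
We build up arithmetic using auxiliary variables. With a variable $O=0$, the conditions
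\[ 3X'+7O=10X,\qquad 3O+7Y'=10Y,\qquad 3X'+7Y'=10Z \]
express $Z=X+Y$. This gives differences and rational multiples as well. Applying the fourth basic condition to $\frac74X$ and $\frac94Y$ expresses $X-Y=XY$, that is, $Y=\mu(X)$ where $\mu(X)=X/(1+X)$. The function $\mu$ is injective and satisfies
\[ \mu(X)+\mu(-X)=2\mu(-X^2), \]
so we can express squares. Products follow from $2XY=(X+Y)^2-X^2-Y^2$.

For each of addition, subtraction, and multiplication, these conditions force the correct result in every solution. When the operands are small enough, they have exactly one solution. It is given by rational functions of the operands with nonvanishing denominators, and all its variables are bounded by a constant times the largest absolute value of an operand.

We may assume $S$ is bounded. Homogenize each of its defining polynomials to a positive degree with a new variable $E$. Compute these polynomials from the variables $X_i$ and $E$ using the three operations, and require the results to be zero or positive accordingly. Also require $E>0$ and $E=2^rE^2$, using one multiplication and $r$ doublings.

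Every solution has $E=2^{-r}$ and $X\in2^{-r}S$. For large $r$, each such pair $(X,E)$ extends uniquely and rationally to a solution. All variables of this solution are at most $C2^{-r}$ in absolute value, where $C$ does not depend on $r$. Now take $r$ large enough.
\end{proof}

\begin{lem}\label{lem:stable}
There is an absolute constant $\eta>0$ such that the following holds whenever all $|u_t|$ and $|w_t|$ are at most $\eta$. The points $x_t$, in order, are the vertices of an open polygon with the same unbounded edges as before. Each cap of the frame, and each link or bend with defect zero, has the same signs as for zero displacement. So does each link with $c$ fixed, except that in column $d$ and rows $j\pm1$ it has the sign of its defect.
\end{lem}

\begin{proof}
Take $\eta\leq\frac1{10}$. The first coordinates of the points increase, so strict convexity is an open condition on each three consecutive columns. Up to shifting $t$ there are only finitely many such triples, so one small $\eta$ works for all of them.

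Consider a chord cap on columns. By convexity it is positive at the poles, and its signs in row $j$ are determined by the order of the columns. If its defect is zero, then its zero line in rows $j\pm1$ passes through $x_c$ and $x_d$, and the signs in those rows are determined too. For a link with $c$ fixed, this line passes through $x_c$ and $p(d)$. Replacing $x_d$ by $p(d)$ preserves convexity, so the signs outside column $d$ are again unchanged.

For the remaining rows we need $\varphi(x_t)-4\varphi(x_c)>0$ for all $t$. Suppose $a$ and $b$ are fixed, and note that $R=(b-a)/2\geq\frac34$. From \eqref{eq:value} we get
\[ \varphi(x_t)\geq-R^2-\eta-\eta^2, \qquad -\varphi(x_c)\geq\tfrac34R^2-\eta(1+R), \]
and $2R^2-\eta(5+4R)-\eta^2>0$. For a bend, only the columns between $a$ and $b$ are in question. There are at most six, and up to shifting $t$ their positions are the same for all bends, so a smaller absolute $\eta$ suffices by continuity.

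Every other cap of the frame has the form $A(t-h)^2+\psi$ with $A>0$. It is positive in all rows wherever the function $(t-h)^2$ is at least 16, and $h$ is at distance at least 40 from every loose column. By \eqref{eq:value}, these caps stay positive in the loose columns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:universal}]
We start with the converse. A flag of a $d$-polytope gives a triangular submatrix of order $d+1$ with nonzero diagonal in every matrix with the required zeros. So by the result of Dobbins quoted in Section \ref{sec:def1}, $\mc{M}(P)$ is defined by requiring certain entries to be zero, positive, or 1, and all minors of order $d+2$ to vanish. This is a primary set.

For the first statement, pyramids reduce us to $d=4$. By Lemma \ref{lem:basic}, we may assume $S$ is the solution set of a basic system and has all coordinates in $[-\eta/6,\eta/6]$. We translate this system into links and bends. Unless stated otherwise, each is required to have defect zero. We take $B$ large enough that the groups of columns below fit in $[B,2B]$ without overlapping.

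A {\bf register} is a loose column $t$ linked to the fixed column $t+\frac12$. By \eqref{eq:link} this says $w_t=u_t/2$, and we call $u_t$ the value of the register. We use one register for each occurrence of a variable in the system.

To make two registers equal, take a new loose column $\tau$ and link it to $\tau-\frac12$, which says $w_\tau=-u_\tau/2$. The link of $\tau$ with a register $t$ then has defect $(|t-\tau|\pm\frac12)(u_t+u_\tau)$, so it says $u_t=-u_\tau$. Link $\tau$ to both registers. In this way we make all occurrences of each variable equal.

The link of $t-\frac12$ with a register $t$ has defect $w_t+u_t/2=u_t$. We express $X=0$ or $X>0$ by requiring this defect to be zero or positive.

For $3X+7Y=10Z$, take a new loose column $\tau$ and link it to registers at $\tau+1$, $\tau+2$, $\tau+3$ with values $X$, $Z$, $Y$ respectively. The three links say
\[ (k+\tfrac12)\,u_{\tau+k}=w_\tau-ku_\tau \qquad (k=1,2,3). \]
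These have a solution exactly when $3X+7Y=10Z$, and it is $u_\tau=\frac32X-\frac52Z$, $w_\tau=3X-\frac52Z$.

For $9X-7Y=4XY$, take registers at $t$ and $t+1$ with values $X$ and $Y$, and the bend at $t$. Subtract $2t+\frac72$ times the first coordinate from the second. The two chords of the bend then become the vectors
\[ (\tfrac72-X,\;3X) \qquad\text{and}\qquad (\tfrac32-Y,\;Y), \]
which are parallel exactly when $9X-7Y=4XY$.

Thus the displacements satisfying all these requirements correspond bijectively to the points $\xi\in S$. They are linear in $\xi$, with coordinates at most $\eta$ in absolute value. Take $n$ large enough to stack the links and bends in the free region along with (F2) and (F3). By Lemma \ref{lem:stable}, each $\xi\in S$ gives a separated family of caps, and the sign pattern does not depend on $\xi$. By Lemma \ref{lem:type}, the cut products $P(\xi)$ are all realizations of one polytope $P$.

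Now take any realization of $P$, and put it in the form given by Lemma \ref{lem:frame}. Its points $x'_t$ in the loose columns define displacements, which we do not yet know to be small. All the required equations hold by \eqref{eq:parallel}. A link with positive defect has $a,b,c$ fixed, so its hyperplane is the one given by \eqref{eq:chord}. The side containing the polytope is determined by the vertex $(p(1),p(0))$, which lies in no box. The vertices in column $d$ and rows $j\pm1$ are not on this facet, so the required strict inequality holds too.

The displacements therefore come from some $\xi\in S$. All facet hyperplanes are now determined, so as in the proof of Theorem \ref{tem:unique}, the realization is $P(\xi)$. Hence $\xi\mapsto P(\xi)$ maps $S$ onto $\mc{M}(P)$.

The facet inequalities of $P(\xi)$ are rational in $\xi$ with nonvanishing denominators. So are generators for its vertices, since the new vertex on an edge $vv'$ with $f(v)<0<f(v')$ is generated by $f(v')v-f(v)v'$. Normalizing the facet-ray matrix only multiplies and divides by positive entries. So the map $S\to\mc{M}(P)$ has the required form.

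To invert it, let $t$ be a register. Consider the vertices $v=(x_t,p(0))$ and $v_0=(p(1),p(0))$, the facet $g$ defined by the function $t(t+1)$, which belongs to an unbounded edge of $K$, and the facet $\infty$ at infinity. In any facet-ray matrix $N$ of $P(\xi)$,
\[ \frac{[N]_{g,v}\,[N]_{\infty,v_0}}{[N]_{\infty,v}\,[N]_{g,v_0}}=\frac{t^2+t+(2t+\frac32)u_t}{2}. \]
This recovers each coordinate of $\xi$ as a rational function on $\mc{M}(P)$ with nonvanishing denominator. The map is therefore a rational isomorphism.
\end{proof}

\section{Concluding Remarks}\label{sec:rem}

Counting unknowns and equations suggests that the realization space of a $d$-polytope has dimension $d$ times the number of vertices and facets, minus the number of incident pairs. This count goes back to Robertson and is quoted in \cite{dobbins}. It is correct for $d\leq3$ but not in general \cite{rsz}. For the product $K\times L$ of Section \ref{sec:unique} it gives $4n+28$. Each chord cap adds a facet through six existing vertices, while the vertices it creates or removes are simple, so it lowers the count by 2. The count is therefore negative for $P_n$, and tends to $-\infty$ with $n$.

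What makes this possible in dimension 4 is that a product of two polygons has quadratically many vertices but only linearly many facets. The vertices can be spent on cuts without introducing new parameters. A 3-polytope has at most twice as many vertices as facets, so it has no such surplus.

Theorem \ref{tem:universal} also gives 4-polytopes whose moduli space is a finite set of any positive size, or a sphere of any dimension. In the second case the polytope can be deformed continuously, but the nonzero entries of its normalized facet-ray matrix stay between two positive constants.

We have made no effort to keep the examples small, and the bound $n\geq300$ only serves to make the caps easy to place. It would be interesting to know the least number of vertices of a projectively unique 4-polytope that is not on Shephard's list.

\end{document}
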